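# The Sharp Inertial Bound 5/7 for a Self-Adaptive Method on Regular Affine Split Feasibility Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Cui proved that their self-adaptive inertial method for split common fixed point problems converges weakly if the inertial parameters are nondecreasing with limit below $\sqrt5-2$. We determine the best possible bound on consistent affine split feasibility problems satisfying a closed range condition, which is automatic in finite dimensions. If the upper limit of the parameters is at most $5/7$, the method converges linearly, without any monotonicity or summability assumption. For every prescribed sequence in $[0,1)$ with lower limit above $5/7$, it diverges exponentially from some starting point on the problem of intersecting two lines in the plane. For constant parameters, we also find the exact bound on the same class when the stepsize is shortened by any fixed factor.

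## 1. Introduction

The split common fixed point problem of Censor and Segal [1] models inverse problems in which both an unknown and its linear image are constrained. Given real Hilbert spaces $H_1,H_2$, a bounded linear mapping $A\colon H_1\to H_2$, and mappings $U\colon H_1\to H_1$ and $T\colon H_2\to H_2$, it asks for a point $x$ with
$$x\in F(U),\qquad Ax\in F(T),\tag{1}$$
where $F(\cdot)$ denotes the fixed point set. When $U=P_C$ and $T=P_Q$ are projections onto closed convex sets, (1) becomes the split feasibility problem [2]
$$x\in C,\qquad Ax\in Q.\tag{2}$$
The case of affine $C$ and $Q$ includes all linear equations $Ax=b$.

Stepsizes that avoid the computation of $\|A\|$ were given by López et al. [3] for (2) and by Wang [4] for (1). Write $U'=I-U$ and $T'=I-T$. Zhang and Cui [5] halved Wang's stepsize and added the inertial term of Alvarez and Attouch [6]:
$$\begin{cases}w^k=x^k+\theta_k(x^k-x^{k-1}),\\ x^{k+1}=w^k-\tau_k\,[U'w^k+A^*T'Aw^k],\end{cases}\qquad \tau_k=\frac{\|U'w^k\|^2+\|T'Aw^k\|^2}{2\|U'w^k+A^*T'Aw^k\|^2}.\tag{3}$$
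For consistent problems with $U,T$ quasi-nonexpansive and $U',T'$ demiclosed at $0$, they proved weak convergence under either of two conditions:

(c1) $\sup_k\theta_k<1$ and $\sum_k\theta_k\|x^k-x^{k-1}\|^2<\infty$;

(c2) $\{\theta_k\}$ is nondecreasing with limit $\theta<\sqrt5-2$.

Only (c2) can be checked before the iteration is run, and we ask how far it can be relaxed.

The theory of inertial Krasnoselskii–Mann iterations [6–8] gives a partial answer. A theorem of Maulén, Fierro, and Peypouquet [8] allows $\theta<1/3$ for (1) and $\theta<1/2$ for (2); see Remark 2. The latter is the widest range we know of in the literature, even for linear equations. The sharpness of such conditions is usually tested on plane rotations [9], which do not arise from (2).

For (2), the stepsize in (3) is that of Polyak [10]. Methods that coordinate momentum with Polyak-type steps were designed in [11, 12]. Oikonomou and Loizou [13] observed numerically, on logistic regression, that adding a large heavy-ball momentum directly to a Polyak step can destroy convergence.

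In this paper, we settle the question for consistent affine problems that are regular in the sense of Definition 1. This class contains all consistent finite-dimensional affine problems. Method (3) converges linearly on it if $\limsup\theta_k\le5/7$ (Theorem 1). For every sequence in $[0,1)$ with $\liminf\theta_k>5/7$, the method has an exponentially divergent orbit whenever $A=I$ and $C,Q$ are two lines meeting at a sufficiently small angle (Theorem 2). This applies, in particular, to the Nesterov-type choice $\theta_k=(k-1)/(k+2)$; see [14]. Theorems 1 and 3 also give the exact range of constant parameters for every shortened stepsize.

The proofs adapt three known ideas. These are invariant norms for families of matrices [15, 16], the induction through the spectrum used for the Barzilai–Borwein method [17, 18], and the construction of orbits with a prescribed itinerary near a singular limit [19].

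## 2. Preliminary

Unless stated otherwise, $C$ and $Q$ are closed affine subspaces, $U=P_C$, $T=P_Q$, and the solution set $\mathcal S$ of (2) is nonempty. We write $y^-=\max(-y,0)$. A sequence *converges linearly* if its distance to its limit is $O(q^k)$ for some $q<1$.

Let $\Pi_C$ and $\Pi_Q$ be the orthogonal projections onto $(C-C)^\perp$ and $(Q-Q)^\perp$, and set
$$G=\Pi_C+A^*\Pi_QA.$$
This operator is bounded, self-adjoint, and positive semidefinite. For $z\in\mathcal S$, we have $U'x=\Pi_C(x-z)$ and $T'Ax=\Pi_QA(x-z)$. Hence $\mathcal S=z+\ker G$, and
$$U'x+A^*T'Ax=G(x-z),\qquad \|U'x\|^2+\|T'Ax\|^2=\langle G(x-z),x-z\rangle.\tag{4}$$

*Definition 1.* The problem is *regular* if $G$ has closed range. Equivalently, the spectrum of $G$ lies in $\{0\}\cup[\lambda_-,\lambda_+]$ for some $0<\lambda_-\le\lambda_+$.

Regularity holds whenever $H_1$ is finite-dimensional. For the equation $Ax=b$, it means that $A$ has closed range.

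We use two standard facts. The first follows from the multiplication form of the spectral theorem, and the second is the Schauder–Tychonoff theorem.

**Lemma 1** (see [20]). *Let $E$ be the spectral projection of $G$ for an interval $\Lambda$, and let $\Phi$ be a bounded continuous function from $\Lambda$ to the real $2\times2$ matrices. Then $\Phi(G)$, acting on $EH_1\times EH_1$, has norm at most $\sup_{\lambda\in\Lambda}\|\Phi(\lambda)\|$.*

**Lemma 2** (see [20]). *Every continuous self-mapping of a nonempty compact convex subset of a Hausdorff locally convex space has a fixed point.*

## 3. The Algorithm and Its Scalar Model

We include a fixed factor $\gamma\in(0,1]$ in the stepsize.

*Algorithm 1.* Take $x^0,x^1\in H_1$. For $k\ge1$, take $\theta_k\in[0,1]$ and put $w^k=x^k+\theta_k(x^k-x^{k-1})$. Stop if $U'w^k+A^*T'Aw^k=0$. Otherwise, put
$$x^{k+1}=w^k-\tau_k[U'w^k+A^*T'Aw^k],\qquad \tau_k=\gamma\,\frac{\|U'w^k\|^2+\|T'Aw^k\|^2}{\|U'w^k+A^*T'Aw^k\|^2}.$$

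*Remark 1.* The choice $\gamma=1/2$ is method (3), and $\gamma=1$ gives Wang's stepsize. By (4), the algorithm stops only if $w^k\in\mathcal S$. After a translation we may assume that $0\in\mathcal S$, and then
$$x^{k+1}=(I-\tau_kG)w^k,\qquad \tau_k=\gamma\,\frac{\langle Gw^k,w^k\rangle}{\|Gw^k\|^2}.\tag{5}$$

*Remark 2.* The following comparison is not needed in our proofs. Let $R$ be quasi-nonexpansive with $I-R$ demiclosed at $0$, let $0<\lambda<1$, and let $\{\theta_k\}$ be nondecreasing with limit $\theta$. By [8, Remark 5 and Theorem 6], the iteration $x^{k+1}=(1-\lambda)w^k+\lambda Rw^k$ converges weakly if
$$\lambda(1-\theta+2\theta^2)<(1-\theta)^2.$$
Method (3) has this form with $\lambda=1/2$ in the setting of [5], and with $\lambda=1/4$ for projections. This gives $\theta<1/3$ and $\theta<1/2$, respectively.

The rotation test of [9] shows that the first constant cannot be increased. Let $T=I$, let $U$ be multiplication by $e^{i\phi}$ on $\mathbb C$, and let $\theta_k\equiv\theta\in(1/3,1)$. Then $x^k=e^{k\zeta}$ solves (3) when $(1+\theta)e^{-\zeta}-\theta e^{-2\zeta}=1-i\tan(\phi/2)$. For small $\phi>0$, the root near $0$ has real part $(3\theta-1)\phi^2/(8(1-\theta)^3)+O(\phi^3)>0$.

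Along an eigenvector of $G$ with eigenvalue $\lambda$, iteration (5) reads
$$\omega_k=\xi_k+\theta_k(\xi_k-\xi_{k-1}),\qquad \xi_{k+1}=(1-a_k)\omega_k,\tag{6}$$
where $a_k=\tau_k\lambda$. Equivalently,
$$\begin{pmatrix}\xi_{k+1}\\ \xi_k\end{pmatrix}=M(a_k,\theta_k)\begin{pmatrix}\xi_k\\ \xi_{k-1}\end{pmatrix},\qquad M(a,t)=\begin{pmatrix}(1-a)(1+t)&-(1-a)t\\1&0\end{pmatrix}.$$

*Definition 2.* For $\theta\in[0,1)$, define $r_n=r_n(\theta)$ by
$$r_0=1,\qquad r_1=1-\frac{\gamma}{1-\theta},\qquad r_{n+1}=(1-\gamma)\big((1+\theta)r_n-\theta r_{n-1}\big).\tag{7}$$
We call $\theta$ *admissible* if $|r_n|\le1$ for all $n$. The supremum of the admissible numbers is denoted by $\theta^*(\gamma)$.

To interpret $r_n$, put
$$M=M(\gamma,\theta),\qquad N=M(0,\theta),\qquad e=(1,1)^\top,\qquad \psi(\xi,\xi')=\frac{\xi-\theta\xi'}{1-\theta}.$$
The Cayley–Hamilton theorem gives $r_n=\psi(M^ne)$. Writing $M^ne=(p_n,p_{n-1})^\top$, we therefore have
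$$p_0=1,\qquad p_1=1-\gamma,\qquad p_n=\theta p_{n-1}+(1-\theta)r_n.\tag{8}$$
Moreover, $Nv=\theta v+(1-\theta)\psi(v)e$ and $\psi(Nv)=\psi(v)$ for $v\in\mathbb R^2$, so
$$N^mv=\theta^mv+(1-\theta^m)\psi(v)e.\tag{9}$$
Thus $N^mM^ne\to r_ne$ as $m\to\infty$. In other words, a coordinate that starts at rest at $1$, takes $n$ steps with $a_k=\gamma$, and then moves by inertia alone comes to rest at $r_n$.

## 4. Convergence Analysis

We begin with three lemmas on recursion (6).

**Lemma 3.** *If $\theta$ is admissible, there is a norm $|\cdot|_*$ on $\mathbb R^2$ whose induced matrix norm satisfies $|M(a,t)|_*\le1$ for all $(a,t)\in[0,\gamma]\times[0,\theta]$.*

*Proof.* The characteristic polynomial $\chi(\zeta)=\zeta^2-(1-\gamma)(1+\theta)\zeta+(1-\gamma)\theta$ of $M$ satisfies $|\chi(0)|<1$ and $\chi(\pm1)>0$. Its roots therefore lie in the open unit disk, and $M^n\to0$.

Let $\mathcal P$ be the closed convex hull of $\{\pm M^ne:n\ge0\}$. It is bounded and symmetric, and it contains the independent vectors $e$ and $Me$. Hence it is the unit ball of a norm $|\cdot|_*$.

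Clearly $M\mathcal P\subseteq\mathcal P$. Admissibility gives $|\psi|\le1$ on $\mathcal P$, so $N\mathcal P\subseteq\mathcal P$ by (9). The matrix $J=M(0,0)$ sends $(\xi,\xi')^\top$ to $\xi e$. Since $|p_n|\le1$ by (8), we also have $J\mathcal P\subseteq\mathcal P$.

Finally, $M(a,t)$ is affine in each variable separately. It is therefore a convex combination of its values $M$, $MJ$, $N$, and $J$ at the corners of the rectangle. □

**Lemma 4.** *The admissible numbers form the interval $[0,\theta^*(\gamma)]$, and $\theta^*(\gamma)\le1-\gamma/2$. Moreover,*
$$\theta^*(1/2)=5/7,\qquad \theta^*(1)=1/2.$$

*Proof.* The number $0$ is admissible because $r_n(0)=(1-\gamma)^n$. The inequality $r_1\ge-1$ is equivalent to $\theta\le1-\gamma/2$. As each $r_n$ is continuous, the admissible set is compact.

Let $\theta$ be admissible and $0\le t<\theta$. The vector $r_n(t)e$ is the limit of $M(0,t)^mM(\gamma,t)^ne$, so $|r_n(t)|\le1$ by Lemma 3. Thus the admissible set is an interval.

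For $\gamma=1$, we have $r_n=0$ for $n\ge2$, whence $\theta^*(1)=1/2$. For $\gamma=1/2$,
$$r_1=\frac{1-2\theta}{2(1-\theta)},\qquad r_2=\frac{1-3\theta}{4(1-\theta)},$$
so $r_2<-1$ when $\theta>5/7$. At $\theta=5/7$, we have $(r_0,r_1,r_2)=(1,-3/4,-1)$, and two applications of (7) give
$$r_{n+2}=\frac{37r_n-30r_{n-1}}{98},\qquad n\ge1.$$
By induction, $|r_n|\le1$ for all $n$. □

**Lemma 5.** *Let $\theta$ be admissible and $0<\alpha\le\gamma$. There are $\eta>0$, $c>0$, and $q\in(0,1)$ such that every product of $n\ge0$ matrices $M(a_i,t_i)$ with $a_i\in[\alpha,\gamma+\eta]$ and $t_i\in[0,\theta+\eta]$ has Euclidean operator norm at most $cq^n$.*

*Proof.* We have $|p_n|<1$ for $n\ge1$. For $\theta=0$ this holds because $p_n=(1-\gamma)^n$, and for $\theta>0$ it follows from (8) by induction. Also, $JM^nJ=p_nJ$. Choose $n_0$ with $|M^{n_0}|_*<1$.

Consider a word of length $2n_0$ in the two letters $M$ and $MJ$. If $MJ$ occurs at least twice, the word contains a factor $JM^nJ$ with $n\ge1$. Otherwise, it contains the factor $M^{n_0}$. In both cases its norm $|\cdot|_*$ is less than $1$.

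A product of $2n_0$ matrices with $(a_i,t_i)\in[\alpha,\gamma]\times[0,\theta]$ is a convex combination of words in $M,MJ,N,J$, all of norm at most $1$. The words in $M$ and $MJ$ alone carry total weight $\prod_i(a_i/\gamma)>0$. Hence the product has norm less than $1$.

By compactness and continuity, such products have norm at most some $q_1<1$ even when the rectangle is enlarged by a small $\eta$. The claim follows by splitting an arbitrary product into groups of $2n_0$ factors and using the equivalence of norms. □

**Theorem 1.** *Let the affine problem (2) be consistent and regular, and let $\gamma\in(0,1]$. Assume that*

(c3) $\limsup_{k\to\infty}\theta_k\le\theta^*(\gamma)$.

*Then Algorithm 1 either stops at a solution or converges linearly to an element of $\mathcal S$. For method (3), condition (c3) reads $\limsup\theta_k\le5/7$.*

*Proof.* Assume that the algorithm does not stop, and use the form (5). Since $G^2\le\lambda_+G$, we have $\tau_k\ge\gamma/\lambda_+$. Apply Lemma 5 with $\theta=\theta^*(\gamma)$ and $\alpha=\gamma\lambda_-/\lambda_+$, decreasing $\eta$ so that $\theta+\eta<1$. After discarding finitely many iterates, we have $\theta_k\le\theta+\eta$ for all $k$.

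Put $\lambda_j=\lambda_-(1+\eta/\gamma)^j$ and choose $m$ with $\lambda_m>\lambda_+$. For $1\le j\le m$, let $E_j$ be the spectral projection of $G$ for $\Lambda_j=[\lambda_{j-1},\lambda_j)$. Let $E_0$ be the projection onto $\ker G$, so that $E_0+\dots+E_m=I$. Write $x_j^k=E_jx^k$ and $w_j^k=E_jw^k$.

The kernel component satisfies $x_0^{k+1}-x_0^k=\theta_k(x_0^k-x_0^{k-1})$, and so it converges linearly. We show by induction on $j\ge1$ that $x^k_j\to0$ linearly.

Fix $j$. For $\lambda\in\Lambda_j$, define
$$\big(a_k(\lambda),\,g^k\big)=\begin{cases}(\tau_k\lambda,\ 0),&\tau_k\lambda_{j-1}\le\gamma,\\ \big(\gamma,\ (\gamma I-\tau_kG)w_j^k\big),&\tau_k\lambda_{j-1}>\gamma.\end{cases}$$
In both cases $a_k(\lambda)\in[\alpha,\gamma+\eta]$ on $\Lambda_j$, and
$$x_j^{k+1}=(I-a_k(G))w_j^k+g^k.\tag{10}$$

We claim that $g^k$ is controlled by the lower part of the spectrum:
$$\|g^k\|^2\le\frac{\gamma^2}{4}\sum_{i=1}^{j-1}\|w_i^k\|^2.\tag{11}$$
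Only the case $\tau_k\lambda_{j-1}>\gamma$ needs proof. Let $\mu_k$ be the spectral measure of $G$ associated with $w^k$. The formula for $\tau_k$ in (5) says that
$$\int\tau_k\lambda\,(\tau_k\lambda-\gamma)\,d\mu_k(\lambda)=0.$$
The integrand vanishes at $\lambda=0$ and is at least $-\gamma^2/4$ on $\Lambda_1\cup\dots\cup\Lambda_{j-1}$. For $\lambda\ge\lambda_{j-1}$, it is at least $(\tau_k\lambda-\gamma)^2$. Since $\|g^k\|^2=\int_{\Lambda_j}(\tau_k\lambda-\gamma)^2\,d\mu_k$, inequality (11) follows.

By Lemmas 1 and 5, any $n$ consecutive steps of the homogeneous part of (10) have norm at most $cq^n$. Hence
$$\|(x_j^{k+1},x_j^k)\|\le cq^k\|(x_j^1,x_j^0)\|+c\sum_{l=1}^kq^{k-l}\|g^l\|.\tag{12}$$
For $j=1$, (11) gives $g^k=0$. For $j>1$, (11) and the induction hypothesis show that $g^k\to0$ linearly. In either case, (12) shows that $x_j^k\to0$ linearly. Summing over $j$, we conclude that $\{x^k\}$ converges linearly to a point of $\ker G=\mathcal S$. □

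*Remark 3.* The proof applies to each realized sequence $\{\theta_k\}$, so the parameters may depend on the iterates. If $x^0=x^1$, the kernel component is constant and the limit is $P_{\mathcal S}x^1$.

## 5. Divergence Analysis

In this section, $0<\gamma\le1/2$. For $\varepsilon\in(0,1)$, consider
$$H_1=H_2=\mathbb R^2,\qquad A=I,\qquad C=\mathbb R\,(1,\varepsilon),\qquad Q=\mathbb R\,(1,-\varepsilon).\tag{13}$$
Here $\mathcal S=\{0\}$ and $G=\frac{2}{1+\varepsilon^2}\operatorname{diag}(\varepsilon^2,1)$. We shall choose the second coordinate of the starting point so that the first coordinate follows (6) with each $a_k$ close to $0$ or to $\gamma$, in a prescribed order.

Write $x^k=(\xi_k,(-1)^k\varepsilon b_k)$ and $w^k=(\omega_k,(-1)^k\varepsilon\nu_k)$. Then $\omega_k$ is given by (6), and
$$\nu_k=(1+\theta_k)b_k+\theta_kb_{k-1}.\tag{14}$$
If $\omega_k\ne0$ and $s_k=\nu_k/|\omega_k|$, substitution into (5) gives
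$$\xi_{k+1}=(1-h_\varepsilon(s_k))\,\omega_k,\qquad b_{k+1}=|\omega_k|\,f_\varepsilon(s_k),\tag{15}$$
where
$$h_\varepsilon(s)=\frac{\gamma\varepsilon^2(1+s^2)}{\varepsilon^2+s^2}\in(0,\gamma],\qquad f_\varepsilon(s)=s\Big(\frac{h_\varepsilon(s)}{\varepsilon^2}-1\Big)=\frac{\gamma(1-\varepsilon^2)s}{\varepsilon^2+s^2}-(1-\gamma)s.\tag{16}$$
The two kinds of step correspond to two inverse branches of $f_\varepsilon$.

**Lemma 6.** *Let $L,\delta>0$. For every sufficiently small $\varepsilon$, there are continuous functions $\varphi_0,\varphi_\gamma\colon[-L,L]\to\mathbb R$ such that, for $\sigma\in\{0,\gamma\}$ and $|y|\le L$,*
$$f_\varepsilon(\varphi_\sigma(y))=y,\qquad |h_\varepsilon(\varphi_\sigma(y))-\sigma|\le\delta,\qquad -\varepsilon\le\varphi_\sigma(y)\le1+2y^-.\tag{17}$$

*Proof.* The function $f_\varepsilon$ is odd, and
$$f_\varepsilon'(s)=\frac{\gamma(1-\varepsilon^2)(\varepsilon^2-s^2)}{(\varepsilon^2+s^2)^2}-(1-\gamma).$$
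For small $\varepsilon$, it is strictly increasing on $[-\varepsilon/2,\varepsilon/2]$. On $[\varepsilon,\infty)$, it decreases strictly to $-\infty$. Both $f_\varepsilon(\varepsilon/2)$ and $f_\varepsilon(\varepsilon)$ tend to $+\infty$ as $\varepsilon\to0$. For small $\varepsilon$, the two restrictions therefore have continuous inverses on $[-L,L]$. Call them $\varphi_\gamma$ and $\varphi_0$, respectively.

Let $s=\varphi_\gamma(y)$. Then $|s|\le\varepsilon/2$, which gives the last assertion of (17) and also $h_\varepsilon(s)\ge4\gamma/5$. By (16), $|s|\le\varepsilon^2L/(4\gamma/5-\varepsilon^2)$. Hence, uniformly in $y$,
$$0\le\gamma-h_\varepsilon(s)\le\gamma s^2/\varepsilon^2=O(\varepsilon^2).$$

Now let $s=\varphi_0(y)\ge\varepsilon$, with $\varepsilon^2\le1/2$. Since $\gamma\le1/2$, (16) yields
$$\frac{\gamma}{4s}-s\le y\le\frac12\Big(\frac1s-s\Big).$$
The first inequality implies $s\ge s_*:=\gamma/(4(L+1))$. Thus $h_\varepsilon(s)\le\gamma\varepsilon^2(1+s_*^{-2})$, which is at most $\delta$ for small $\varepsilon$. The second inequality implies $s\le1-2y$ whenever $s>1$, so $s\le1+2y^-$ in all cases. □

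**Lemma 7.** *Let $\theta_k\in[0,1)$ with $\liminf\theta_k>0$. Fix $\xi_0,\xi_1\in\mathbb R$, a sequence $\sigma_k\in\{0,\gamma\}$, and $\delta>0$, and put*
$$\mathcal A=\{(a_k)_{k\ge1}:\ 0\le a_k\le\gamma,\ |a_k-\sigma_k|\le\delta\ \text{for all }k\}.$$
*Suppose that there is $D\ge1$ such that, for every $a\in\mathcal A$, the solution of (6) satisfies*
$$0<\Omega_{k+1}\le D|\omega_k|\quad(k\ge1),\qquad\text{where }\ \Omega_k=\max_{1\le j\le k}|\omega_j|.\tag{18}$$
*Then, for every sufficiently small $\varepsilon$, there is $u\in\mathbb R$ with the following property. Algorithm 1 for problem (13), started at $x^0=(\xi_0,u)$ and $x^1=(\xi_1,u)$, never stops, and its first coordinate solves (6) for some $a\in\mathcal A$.*

*Proof.* The second coordinates of $x^0$ and $x^1$ agree exactly when $b_0=-b_1$. In that case (14) becomes
$$\nu_k=(1+t_k)b_k+t_kb_{k-1},\qquad\text{where }t_1=0\text{ and }t_k=\theta_k\text{ for }k\ge2.$$
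Terms multiplied by $t_1$ are omitted below. The assumptions on $\{\theta_k\}$ give
$$\kappa:=\inf_{k\ge1}\Big(\frac{t_k}{2}+\frac{1-t_{k+1}}{1+t_{k+1}}\Big)\in(0,1].$$
Put $B=4/\kappa\ge4$. Take any $\varepsilon\le1/D$ small enough for Lemma 6 to hold with $L=BD$ and the given $\delta$.

We first define a space of candidate orbits. For $a\in\mathcal A$, let $\omega_k$ and $\Omega_k$ be given by (6) and (18). Put $\Omega_0=\Omega_1$ and
$$l_k=\Big(1+\frac{Bt_k}{1+t_k}\Big)\Omega_{k-1},\qquad\text{so that}\qquad l_k\le\Big(1+\frac B2\Big)\Omega_{k-1}\le B\Omega_k.$$
Equip
$$\mathcal K=\{(a,b):\ a\in\mathcal A,\ -l_k\le b_k\le B\Omega_k\ \text{for all }k\ge1\}$$
with the product topology. The endpoints $-l_k<0<B\Omega_k$ depend continuously on $a$. Rescaling each of these intervals to $[0,1]$ shows that $\mathcal K$ is homeomorphic to the compact convex set $\mathcal A\times[0,1]^{\mathbb N}$. By Lemma 2, every continuous self-mapping of $\mathcal K$ has a fixed point.

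For $(a,b)\in\mathcal K$, (18) gives $|b_{k+1}|\le BD|\omega_k|$. We may therefore define
$$s_k=\varphi_{\sigma_k}\Big(\frac{b_{k+1}}{|\omega_k|}\Big),\qquad \tilde a_k=h_\varepsilon(s_k),\qquad \tilde b_k=\frac{|\omega_k|s_k-t_kb_{k-1}}{1+t_k}.\tag{19}$$
Each of these numbers depends continuously on finitely many coordinates of $(a,b)$, and $\tilde a\in\mathcal A$ by (16) and (17).

We next bound $\tilde b_k$, with all endpoints evaluated at $a$. By (17) and (18),
$$|\omega_k|s_k\ge-\varepsilon D\Omega_{k-1}\ge-\Omega_{k-1}.$$
Together with $t_kb_{k-1}\le t_kB\Omega_{k-1}$, this gives $\tilde b_k\ge-l_k$. In the other direction, (17) gives
$$\begin{aligned}(1+t_k)\tilde b_k&\le|\omega_k|+2l_{k+1}+t_kl_{k-1}\\&\le\Big[4+B\Big(\frac{2t_{k+1}}{1+t_{k+1}}+\frac{t_k}{2}\Big)\Big]\Omega_k\\&\le[4+B(1+t_k-\kappa)]\,\Omega_k=(1+t_k)B\Omega_k.\end{aligned}$$
Thus $(a,\tilde b)\in\mathcal K$.

Let $\hat b_k$ be the image of $\tilde b_k$ under the increasing affine bijection from $[-l_k(a),B\Omega_k(a)]$ onto $[-l_k(\tilde a),B\Omega_k(\tilde a)]$. Then $(a,b)\mapsto(\tilde a,\hat b)$ is a continuous self-mapping of $\mathcal K$, so it has a fixed point. At this point $\tilde a=a$, the affine bijections are identities, and hence $\tilde b=b$.

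By (17) and (19), the fixed point satisfies
$$\nu_k=|\omega_k|s_k,\qquad a_k=h_\varepsilon(s_k),\qquad b_{k+1}=|\omega_k|f_\varepsilon(s_k).$$
These are the equations (15) of the algorithm, started with $u=-\varepsilon b_1$. Since $\omega_k\neq0$ for all $k$, the algorithm never stops. □

**Theorem 2.** *Let $\{\theta_k\}\subseteq[0,1)$ be a prescribed sequence with $\liminf\theta_k>5/7$. For every sufficiently small $\varepsilon$, there is a starting point $x^0=x^1$ from which method (3), applied to problem (13), never stops and satisfies*
$$\liminf_{k\to\infty}\|x^k\|^{1/k}>1.\tag{20}$$

*Proof.* Here $\gamma=1/2$. Choose $\theta\in(5/7,1)$ and $k_0$ such that $\theta_k\ge\theta$ for $k\ge k_0$. We describe the state of (6) by the value $\xi_k$ and the increment $d_k=\xi_k-\xi_{k-1}$. A *block* consists of two steps with $a_k=1/2$ followed by $m$ steps with $a_k=0$.

We first show that a block increases $|\xi|$. Start from $\xi=1$ and $d\in[0,\eta]$, and use arbitrary inertial parameters $t',t'',t_1,\dots,t_m\in[\theta,1]$. The numbers $\eta$ and $m$ are fixed below. The first two extrapolated values are
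$$1+t'd\qquad\text{and}\qquad\omega'=\frac{1-t''}{2}+\frac{(1+t'')t'd}{2}.\tag{21}$$
After these two steps, the state $(\hat\xi,\hat d)$ satisfies
$$0\le\hat\xi=\frac{\omega'}2\le\frac{1-\theta}{4}+\frac\eta2,\qquad \hat d=-\frac{1+t''}{4}-\frac{(1-t'')t'd}{4}\le-\frac{1+\theta}{4}.$$

Put $S_j=t_1+t_1t_2+\dots+t_1\cdots t_j$. At the $j$th of the remaining steps, the extrapolated value and the new value both equal $\hat\xi+\hat dS_j$, and the new increment is $\hat d\,t_1\cdots t_j$. We have
$$\hat\xi+\hat dS_j\le-\rho_j,\qquad\rho_j:=\frac{1+\theta}{4}(\theta+\dots+\theta^j)-\frac{1-\theta}{4}-\frac\eta2.\tag{22}$$
The sequence $\{\rho_j\}$ is increasing, with
$$\rho_1=\frac{\theta^2+2\theta-1}{4}-\frac\eta2,\qquad\lim_{j\to\infty}\rho_j=\frac{3\theta-1}{4(1-\theta)}-\frac\eta2.$$
Since $\theta>5/7$, we can fix $\eta\in(0,1)$ such that $\rho_1>0$ and the limit exceeds $1$. We then fix $m>2/\eta$ with $\rho_m>1$.

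The final state $(\xi^+,d^+)$ has $\xi^+\le-\rho_m<-1$. Since $t_1\cdots t_m\le S_m/m$ and $\hat\xi<1$,
$$0<\frac{d^+}{\xi^+}\le\frac{|\hat d|S_m}{m|\xi^+|}=\frac{|\xi^+|+\hat\xi}{m|\xi^+|}\le\frac2m<\eta.$$
By compactness, $d^+/\xi^+\ge2\eta_0$ for some $\eta_0>0$ that is independent of $d$ and of the inertial parameters.

We next perturb the block. Let
$$\Gamma=\{(\xi,d):\ \xi\ne0,\ \eta_0\le d/\xi\le\eta\}.$$
A block maps $\Gamma$ into its interior. By (21) and (22), none of its extrapolated values vanishes on $\Gamma$. Linearity, compactness, and continuity now give $\delta>0$, $\rho>1$, and $c_1,c_2>0$ with the following property. If each $a_k$ in a block is changed by at most $\delta$, the block still maps $\Gamma$ into $\Gamma$, and for every initial state $(\xi,d)\in\Gamma$,
$$|\xi^+|\ge\rho|\xi|,\qquad c_1|\xi|\le|\omega_k|\le c_2|\xi|\quad\text{throughout the block}.\tag{23}$$

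Finally, take $\xi_0=\xi_1=1$. Let $\sigma_k=0$ for $k<k_0$, and let $\{\sigma_k\}$ consist of consecutive blocks from $k_0$ on. For $a=\sigma$, the first block starts at $(1,0)$, and its value $\omega'=(1-\theta_{k_0+1})/2$ is nonzero. Thus all extrapolated values up to the end of this block are nonzero, and the block ends in the interior of $\Gamma$. After decreasing $\delta$, the same holds for every $a\in\mathcal A$, with uniform positive upper and lower bounds on the moduli of these finitely many values.

All later blocks satisfy (23). Let $X_i$ be the value of $|\xi|$ at the start of block $i\ge2$. Since $|\omega_k|/2\le|\xi_{k+1}|\le|\omega_k|$, the number $X_2$ is bounded above and away from zero on $\mathcal A$, and
$$\rho X_i\le X_{i+1}\le c_2X_i.$$
Together with (23), these bounds give (18) with a constant $D$ independent of $a\in\mathcal A$. They also give $\liminf|\xi_k|^{1/k}\ge\rho^{1/(m+2)}$. Lemma 7 now yields (20). □

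Theorems 1 and 2 identify the bound that replaces $\sqrt5-2$ on this class of problems.

**Corollary 1.** *Let $\{\theta_k\}\subseteq[0,1)$ converge to $\theta\in[0,1]$. Method (3) stops at or converges to a solution, for every consistent regular affine problem and all starting points, if and only if $\theta\le5/7$.*

We now show that the bound in Theorem 1 is also exact for every shorter stepsize.

**Theorem 3.** *Let $0<\gamma\le1/2$ and $\theta_k\equiv\theta\in(\theta^*(\gamma),1)$. For every sufficiently small $\varepsilon$, there are $x^0,x^1$ from which Algorithm 1, applied to problem (13), never stops and satisfies (20).*

*Proof.* Let $n$ be the least index with $|r_n|>1$. By (8), $|p_{n-1}|\le1$, and hence
$$p_n-p_{n-1}=(1-\theta)(r_n-p_{n-1})\ne0.$$
Start (6) with value $1$ and increment $d$. Take $n$ steps with $a_k=\gamma$, followed by steps with $a_k=0$. Fix $\rho'\in(1,|r_n|)$. By (9) and continuity, there are $\eta>0$ and $j_0\ge1$ such that, for $|d|\le\eta$:

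(i) the increment after $n$ steps is nonzero;

(ii) the value after $n+j$ steps has modulus at least $\rho'$ for all $j\ge j_0$.

The matrices $M$ and $N$ are invertible, because $\theta>0$ and $\gamma<1$. Each extrapolated value is thus a nonzero linear functional of the initial state, and so it vanishes for at most one $d$. After decreasing $\eta$, none of the first $n+j_0$ extrapolated values vanishes for $0<|d|\le\eta$. By (ii), none of the later ones does.

The increment after $n+m$ steps is $\theta^m$ times the increment after $n$ steps. For a sufficiently large $m\ge j_0$, the state $(\xi^+,d^+)$ after $n+m$ steps therefore satisfies
$$|\xi^+|\ge\rho',\qquad 2\eta_0\le|d^+/\xi^+|<\eta\qquad(|d|\le\eta),$$
with some $\eta_0>0$.

Use these $n+m$ steps as a block, and put $\Gamma=\{(\xi,d):\xi\neq0,\ \eta_0\le|d/\xi|\le\eta\}$. The block maps $\Gamma$ into its interior, and none of its extrapolated values vanishes on $\Gamma$. As in the proof of Theorem 2, small perturbations of the block preserve $\Gamma$ and satisfy (23).

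Take $\xi_1=1$ and $\xi_0=1-\eta$, and let $\{\sigma_k\}$ repeat the block. Then (18) holds and $|\xi_k|$ grows exponentially for every $a\in\mathcal A$. Lemma 7 completes the proof. □

*Remark 4.* Iteration (5) is unchanged when $G$ is multiplied by a positive number. Theorems 2 and 3 therefore also hold for the equation $\operatorname{diag}(\varepsilon,1)x=0$. In particular, the momentum $(k-1)/(k+2)$, combined with Polyak's stepsize at the extrapolated point, can diverge on a strongly convex quadratic in two variables.

*Remark 5.* The divergence is caused by the self-adaptive stepsize. The root test in Lemma 3 shows that $M(a,\theta)$ has spectral radius below $1$ for all $a\in(0,1]$ and $\theta\in[0,1)$. Hence, with the constant stepsize $1/(1+\|A\|^2)$, the iteration converges on (13) for every constant $\theta<1$.

## 6. Concluding Remarks

On consistent regular affine split feasibility problems, the bound $\sqrt5-2$ in the method of Zhang and Cui can be raised to $5/7$, endpoint included, and no further. At this value, two halving steps followed by pure inertial motion carry a coordinate from rest at $1$ to rest at $-1$. Shortening the stepsize changes the bound to $\theta^*(\gamma)$, which is always below $1$.

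Our divergent orbits start from specially chosen points, and we make no claim about the measure of the set of such points. We also leave open whether Theorem 1 is sharp for $1/2<\gamma\le1$. For affine problems that are not regular, Remark 2 and Theorem 2 place the bound for method (3) with constant parameters in $[1/2,5/7]$, and its exact value remains to be found.
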